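# Common Information in Causal Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution is *self-referential* if it equals the product of its own conditionals around a cycle. Everett and Fischer showed that two such variables are independent, and that $n$ such variables have zero multivariate mutual information. We determine how much the variables can nevertheless share. First, on alphabets of size $q$, the largest entropy of a variable that can be read off from each of them is $\left(\frac{n-2}{n-1}-o(1)\right)\log q$. Second, for $n\ge3$ the error term is unbounded, and up to constant factors it equals the logarithmic density loss in the Ruzsa–Szemerédi problem for $n$-cycles. Lastly, for $n\geq 3$, a joint law is a coordinatewise coarse-graining of a finite self-referential distribution if and only if the probabilities of its Gács–Körner common part are algebraic numbers. Thus three variables on a cycle can share a coin of bias $1/2$ or $1/\sqrt2$, but not one of bias $1/\pi$.

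## 1 Introduction

### 1.1 Motivation for Studying Common Information

Everett and Fischer (2020) study distributions satisfying

$$p(x_1,\dots,x_n)=p(x_2|x_1)\,p(x_3|x_2)\cdots p(x_1|x_n).$$

Their Theorem 1 gives independence for $n=2$. Their Theorem 2 gives $I(X_1;\dots;X_n)=0$ for every $n$, which they interpret as the absence of information shared by all the variables.

Multivariate mutual information is a signed quantity, so it can vanish by cancellation. A direct notion of sharing is due to Gács and Körner (1973). A *common variable* is a variable $W$ that is a function of each $X_i$ separately, and the *common information* is the largest entropy of such a variable. One may ask whether the two theorems can be strengthened to say that the common information is zero, or at least small.

The question has a causal meaning. Set $X_1$ by intervention, and then resample $X_2,\dots,X_n,X_1,X_2,\dots$ from their conditionals. A common variable never changes during this process. It is a part of the intervention that the feedback loop remembers forever.

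### 1.2 Cyclic Factorizations in Earlier Work

For $n=3$, self-reference says that the superposition approximation of Kirkwood (1935) is exact. Matúš and Strohmeier (1998) compare four notions of factorization over directed graphs. They give counterexamples on circuits, and show that restrictions on the state spaces can allow a circuit to be broken. Liu et al. (2021) characterize when two conditionals forming a cycle are compatible. Ferradini, Gitton and Vilasini (2025) characterize the cyclic functional models whose distribution is the product of their mechanisms. Self-reference asks in addition that the mechanisms be the conditionals of that product.

We are not aware of earlier results on the common information of self-referential distributions with $n\ge3$. The usual cancellation example, a shared bit together with an XOR triple, has zero multivariate mutual information but is not self-referential.

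### 1.3 Common Information in Cycles

Here is a self-referential triple that shares a fair coin. Take independent uniform variables $W\in\{0,1\}$, $U\in\mathbb Z_{32}$ and $A\in\{0,1,3,4,9,10,12,13\}$, and put

$$X_1=(W,U),\qquad X_2=(W,U+A),\qquad X_3=(W,U+2A).$$

Every nonzero conditional equals $1/8$. Among the values of $A$, the equation $a+a'=2a''$ forces $a=a'=a''$. The product of the conditionals therefore vanishes off the support, and on the support it equals $1/512=p(x)$.

We find the limits of this phenomenon, both in how much can be shared and in what can be shared.

The passage from progression-free sets to graphs with few triangles is due to Ruzsa and Szemerédi (1978). We also use the sets of Behrend (1946), the removal bound of Fox (2011), and the zero-sum theorem of Olson (1969). The idea of using zero sums to find regular subgraphs comes from Alon, Friedland and Kalai (1984). Our algebraicity argument views self-reference as a critical point equation, in the spirit of the Bethe variational principle (Yedidia, Freeman and Weiss, 2005).

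## 2 Results

All alphabets are finite, and letters of probability zero are discarded. Logarithms are in base 2, indices are taken modulo $n$, and implied constants depend only on $n$. We say that $p$ has *weight* $t>0$ if

$$\prod_{i=1}^n p(x_{i+1}|x_i)=t\,p(x)\tag{1}$$

for every $x$ in the product of the alphabets. Self-referential distributions are those of weight 1.

Let $W$ be a common variable, let $t_w=\Pr(W=w)$, and let $p_w$ be the law of $X=(X_1,\dots,X_n)$ given $W=w$. Each alphabet splits into classes according to the value of $W$. If all $x_i$ lie in class $w$, then $p(x)=t_wp_w(x)$, and the conditionals in (1) are the same for $p$ and $p_w$. Otherwise both sides of (1) vanish. Hence

$$p\text{ is self-referential}\iff\text{each }p_w\text{ has weight }t_w.\tag{2}$$

In particular, distributions whose weights sum to 1 can be *glued* into a self-referential distribution. We place them on disjoint alphabets and mix them according to their weights.

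**Theorem 1.** *Let $n\ge2$, and let $p$ be self-referential on alphabets of size at most $q$. Then*

$$\sum_i I(X_i;X_{i+1})\le\frac{n-2}{n-1}\sum_iH(X_i),$$

*and every common variable takes at most $q^{(n-2)/(n-1)}$ values.*

*Proof.* For any distribution of weight $t$, taking expected logarithms in (1) gives

$$\log t=H(X)-\sum_iH(X_{i+1}|X_i).\tag{3}$$

For $t=1$ this is Lemma 1 of Everett and Fischer. Since $nH(X)\ge\sum_iH(X_i,X_{i+1})$, we obtain

$$n\log t\ge(n-1)\sum_iI(X_i;X_{i+1})-(n-2)\sum_iH(X_i).\tag{4}$$

The first claim is the case $t=1$.

Now let $W$ take $k$ values, and let $m_w$ be the average of the $n$ alphabet sizes of $p_w$. By (2), (4) and concavity of the logarithm, $t_w\ge m_w^{-(n-2)}$. Since $\sum_wm_w\le q$, convexity gives $1=\sum_wt_w\ge k\,(q/k)^{-(n-2)}$. This is the second claim. ∎

For $n=2$ we recover independence. The next theorem shows that the exponent is optimal for every $n$, and identifies the second-order term.

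Let $V_1,\dots,V_n$ be disjoint sets, with $n\ge3$. The *graph* of a set $S\subseteq V_1\times\dots\times V_n$ has the edges $x_ix_{i+1}$ for $x\in S$. A *transversal cycle* is a tuple $y\in V_1\times\dots\times V_n$ for which every $y_iy_{i+1}$ is an edge. We call $S$ a *cycle system* if every edge lies in exactly one transversal cycle. Let $R_n(m)\le m^2$ be the largest size of a cycle system with all $|V_i|\le m$, and put

$$\rho_n(m)=\log\frac{m^2}{R_n(m)}.$$

Estimating $R_3$ is the Ruzsa–Szemerédi problem in its tripartite form. Let $C_n(q)$ be the supremum of the common information over self-referential distributions of $n$ variables on alphabets of size at most $q$.

**Theorem 2.** *Fix $n\ge3$. For all large $q$, with $m=\lfloor q^{1/(n-1)}\rfloor$,*

$$C_n(q)=\frac{n-2}{n-1}\log q-\Theta\big(\rho_n(m)\big).$$

*In particular, the subtracted term is $\Omega(\log^*q)$ and $O(\sqrt{\log q})$.*

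Here $\log^*$ is the iterated logarithm. We outline the argument now and prove the theorem in Appendix A.

*Proof Sketch.* Suppose a cycle system has parts of size $s$, and every vertex lies in exactly $d$ tuples. Its uniform distribution has weight $s/d^{n-1}$. If the reciprocal of this weight is an integer, we can glue that many copies. Olson's theorem converts any dense cycle system into one with these exact properties, at a constant cost in density.

Conversely, suppose that Theorem 1 is tight up to a factor $B$. Then some $p_w$ has both small weight and small alphabets. A pointwise version of (4) shows that half its mass is spread almost evenly over about $m^2$ tuples, and that each of their edges lies in few transversal cycles. Random sampling leaves a cycle system whose density is inverse polynomial in $B$. ∎

So on a long cycle with large alphabets, almost all the information in each variable can be common to all of them. The law of a common variable is nevertheless rigid.

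**Theorem 3.** *Let $n\ge3$. A finite probability vector is the law of a common variable of some self-referential distribution of $n$ variables if and only if its entries are algebraic numbers. On alphabets of any fixed size, only finitely many such laws occur, up to relabeling.*

The complete argument is in Appendix B.

*Proof Sketch.* By (2), it suffices to determine the possible weights. A distribution of weight $t$ is a critical point of the right side of (3), with critical value $\log t$. The weights on fixed alphabets therefore form a semialgebraic null set defined over $\mathbb Q$. Such a set is finite and consists of algebraic numbers.

For the converse, we label the elements of a progression-free set according to a positive rational tensor. Positive eigenvectors of the tensor then solve (1). Approximation in a number field supplies a suitable tensor for every positive algebraic weight. ∎

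A *coarse-graining* of $X$ is a tuple $(f_1(X_1),\dots,f_n(X_n))$, for arbitrary functions $f_i$. It describes what an observer sees when each variable is measured only in part.

Given a law $Q$ of $(Y_1,\dots,Y_n)$, call two points of its support *adjacent* if they agree in some coordinate. The connected component containing $Y$ is a common variable, called the *common part* of $Q$.

**Theorem 4.** *Let $n\ge3$. A law $Q$ on a product of $n$ finite sets is a coarse-graining of a self-referential distribution if and only if its common part has algebraic probabilities. In particular, every law with full support is such a coarse-graining.*

*Proof.* If $Y_i=f_i(X_i)$, the common part of $Y$ is a common variable of $X$. Theorem 3 gives necessity.

For sufficiency, we first write $Q=\sum_e\pi_eQ_e$, where each $\pi_e>0$ is algebraic and each $Q_e$ is supported on one point or on two adjacent points. A one-point component already has this form.

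In any other component, choose a spanning tree and divide the mass of each point into positive shares among its incident edges. Let $\pi_e$ be the total received by edge $e$, and let $Q_e$ be its normalized pair of shares. Two edges that meet can exchange any sufficiently small mass through their common point. Since the tree is connected, we can realize every sufficiently small change of $(\pi_e)$ that preserves the sum. Make all but one of these numbers rational. The last is algebraic because the mass of the component is.

Each $Q_e$ is a coarse-graining of a distribution of weight 1. To see this, let $j$ be a coordinate on which its support points agree, and let $B\sim Q_e$. Take the $j$-th variable constant and all the others equal to $B$. In (1), the factor entering $j$ is 1, the factor leaving $j$ is the law of $B$, and the remaining factors copy $B$.

By Theorem 3 and (2), there is a distribution of weight $\pi_e$. Weights multiply when independent tuples are paired coordinate by coordinate. Hence $Q_e$ is also a coarse-graining of a distribution of weight $\pi_e$. Gluing these distributions gives a self-referential distribution with coarse-graining $\sum_e\pi_eQ_e=Q$. ∎

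## 3 Future Work

Theorem 2 identifies the order of the second term of $C_n(q)$ with the order of $\rho_n$, but does not determine it. Improving the order of either explicit bound for $C_3(q)$ is equivalent to improving the corresponding bound for $\rho_3$.

Our constructions need zero probabilities. Summing the factorization over $x_3,\dots,x_n$ shows that the chain $X_2\to\dots\to X_n\to X_1$ moves from $x_2$ to $x_1$ with probability $p(x_1)$ whenever $p(x_1,x_2)>0$. A strictly positive self-referential distribution thus forgets an intervention within one lap. It would be interesting to characterize the coarse-grainings of these distributions. We also leave open how the alphabet size in Theorem 3 must grow with the degrees and heights of the probabilities.

## 4 Conclusion

With two variables, self-reference forces independence. With three or more, it allows a fraction $\frac{n-2}{n-1}-o(1)$ of the $\log q$ available bits to be shared by all variables and preserved by the feedback loop, and no larger fraction. After coarse-graining, the only remaining constraint is that certain probabilities be algebraic. Vanishing multivariate mutual information on a cycle therefore does not indicate that its variables have little in common.

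## A Proof of Theorem 2

Each edge of a transversal cycle comes from some tuple of $S$. It follows that $S$ is a cycle system exactly when

$$x^1,\dots,x^n\in S\ \text{ and }\ x^i_{i+1}=x^{i+1}_{i+1}\text{ for all }i\quad\Longrightarrow\quad x^1=\dots=x^n.\tag{5}$$

We need three lemmas. The first collects standard facts.

**Lemma 1.** *If $m'\ge m$, then $R_n(m)\ge(m/m')^nR_n(m')$. Moreover, $\rho_n(m)=\Omega(\log^*m)$ and $\rho_n(m)=O(\sqrt{\log m})$ as $m\to\infty$.*

*Proof.* For the first claim, pad each part to size $m'$ and restrict to independent random subsets of size $m$.

Applying (5) with $x^3=\dots=x^n$ shows that the first three coordinates of a cycle system form a cycle system of the same size. Thus $\rho_n\ge\rho_3$.

Fox (2011) proves that a graph with $v$ vertices and at most $\delta v^3$ triangles can be made triangle-free by deleting at most $\varepsilon v^2$ edges, where $1/\delta$ is a tower of twos of height $O(\log(1/\varepsilon))$. Apply this to an extremal system with $v=3m$ and $\varepsilon=R_3(m)/(10m^2)$. Its triangles are edge-disjoint, so $\varepsilon v^2$ deletions do not suffice. Therefore $m^2>\delta(3m)^3$, which gives $\log^*m=O(\rho_3(m)+1)$.

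Behrend's construction gives a set $A\subseteq\{1,\dots,\lfloor m/n\rfloor\}$ of size $m2^{-O(\sqrt{\log m})}$ in which

$$a_1+\dots+a_{n-1}=(n-1)a_n$$

has only constant solutions (see Alon, 2002, for this form). Take the $m|A|$ tuples $(u,u+a,\dots,u+(n-1)a)$ with $u\in\mathbb Z_m$ and $a\in A$. Under the hypothesis of (5), the differences $a_i$ of the tuples $x^i$ satisfy the displayed equation modulo $m$, and hence over the integers. So the differences coincide, and then so do the tuples. ∎

**Lemma 2.** *Let $s$ and $d$ be powers of two with $s\ge nm$ and $2sd\le R_n(m)$. Then there is a distribution of weight $s/d^{n-1}$ on alphabets of size $s$.*

*Proof.* Olson's theorem states that if $n_1,\dots,n_r$ are powers of one prime, then any sequence of $1+\sum_j(n_j-1)$ elements of $\bigoplus_j\mathbb Z_{n_j}$ has a nonempty subsequence with sum zero.

Choose $2sd-1$ tuples from a cycle system with parts of size $m$. Send each tuple to the element of $\mathbb Z_d^{nm}\oplus\mathbb Z_{sd}$ given by its vertex incidence vector followed by 1. Since

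$$1+nm(d-1)+(sd-1)\le2sd-1,$$

some nonempty subset sums to zero. Its size is a positive multiple of $sd$ below $2sd$, and so equals $sd$. The number of its tuples through any vertex is a multiple of $d$.

Delete unused vertices. Split each remaining vertex into copies, assigning exactly $d$ of its tuples to each copy. Splitting creates no new agreements between tuples, so (5) is preserved. Each part now has $s$ vertices.

Under the uniform distribution on this system, every nonzero conditional equals $1/d$, because distinct tuples share no edge. The product in (1) is $d^{-n}$ on transversal cycles and zero elsewhere. The transversal cycles are exactly the tuples, each of probability $1/(sd)$. Hence the weight is $s/d^{n-1}$. ∎

**Lemma 3.** *Let $D\ge2$. If some distribution on alphabets of size at most $Dm$ has weight $t\le Dm^{-(n-2)}$, then $\rho_n(m)=O(\log D)$.*

*Proof.* Write $\alpha\lesssim\beta$ for $\alpha\le D^{O(1)}\beta$, and $\alpha\approx\beta$ if this holds in both directions. Since $D\ge2$, this notation absorbs constants depending on $n$.

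For $x$ in the support, put

$$f_i=\frac{p(x_i,x_{i+1})}{p(x_i)p(x_{i+1})},\qquad g_i=\frac{p(x_i,x_{i+1})}{p(x)},\qquad h_i=m\,p(x_i).$$

Equation (1) reads

$$t\,p(x)=\frac{\prod_ip(x_i,x_{i+1})}{\prod_ip(x_i)}.\tag{6}$$

Substitution gives

$$\prod_if_i^{\,n-1}g_i\,h_i^{\,n-2}=(t\,m^{n-2})^n\le D^n.\tag{7}$$

We always have $g_i\ge1$. With $\eta=1/(4n)$, summing over pairs gives $\Pr(f_i<\eta)\le\eta$. Summing over at most $Dm$ letters gives $\Pr(h_i<\eta/D)\le\eta$. Hence the set $T$ of support points with $f_i\ge\eta$ and $h_i\ge\eta/D$ for all $i$ has probability at least $1/2$.

On $T$, all of $f_i,g_i,h_i$ are $\gtrsim1$. Their exponents in (7) are positive because $n\ge3$, so all of them are also $\lesssim1$. Thus, for $x\in T$,

$$p(x_i)\approx m^{-1},\qquad p(x_i,x_{i+1})\approx m^{-2},\qquad p(x)\approx m^{-2}.\tag{8}$$

In particular, $|T|\gtrsim m^2$.

Let $\Gamma$ be the graph of $T$. The first two estimates in (8) hold for all its vertices and edges. By (6), every transversal cycle $y$ of $\Gamma$, whether or not it belongs to $T$, satisfies

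$$p(y)\gtrsim m^{n-2}\cdot m^{-2n}\cdot m^{n}=m^{-2}.$$

Each edge has probability $\lesssim m^{-2}$. So there is a number $\lambda$ with $1\le\lambda\lesssim1$ such that every edge lies in at most $\lambda$ transversal cycles of $\Gamma$.

Retain each vertex independently with probability $\theta=1/(2n\lambda)$. Say that a cycle *survives* if all its vertices are retained. Let $S$ consist of the surviving $x\in T$ that share no edge with another surviving transversal cycle of $\Gamma$. Then $S$ is a cycle system.

For $x\in T$, at most $n\lambda$ other transversal cycles share an edge with $x$, and each has a vertex outside $x$. Therefore

$$\Pr(x\in S)\ge\theta^n(1-n\lambda\theta)=\theta^n/2\gtrsim1.$$

It follows that $R_n(\lfloor Dm\rfloor)\gtrsim m^2$. Lemma 1 then gives $R_n(m)\gtrsim m^2$. ∎

**Theorem 2 (restated).** *Fix $n\ge3$. For all large $q$, with $m=\lfloor q^{1/(n-1)}\rfloor$, we have $C_n(q)=\frac{n-2}{n-1}\log q-\Theta(\rho_n(m))$. The subtracted term is $\Omega(\log^*q)$ and $O(\sqrt{\log q})$.*

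*Proof.* Write $\rho=\rho_n(m)$.

For the lower bound on $C_n(q)$, let $s$ be the power of two with $nm\le s<2nm$. Let $d$ be the largest power of two with $2sd\le R_n(m)$. Then

$$\frac{m2^{-\rho}}{8n}\le d\le m.$$

By Lemma 1, $d=m^{1-o(1)}$. For large $q$, the number $k=d^{n-1}/s$ is therefore a power of two greater than 1.

Lemma 2 gives a distribution of weight $1/k$. Gluing $k$ copies produces a self-referential distribution on alphabets of size $ks=d^{n-1}\le q$. The index of the copy is a uniform common variable, so

$$C_n(q)\ge\log k\ge\frac{n-2}{n-1}\log q-(n-1)\rho-O(1).$$

For the upper bound, let $W$ be a common variable with $k$ values, and write $k=q^{(n-2)/(n-1)}/B$. Theorem 1 gives $B\ge1$. Let $m_{i,w}$ be the size of the $i$-th alphabet of $p_w$. Since

$$\sum_w\Big(t_w+\frac1q\sum_im_{i,w}\Big)\le n+1,$$

some $w$ has $t_w\le(n+1)/k$ and $m_{i,w}\le(n+1)q/k$ for all $i$.

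By (2) and $m\le q^{1/(n-1)}\le2m$, this $p_w$ satisfies the hypotheses of Lemma 3 with $D=2(n+1)B$. Hence $\log B\ge c\rho-O(1)$ for some $c=c(n)>0$, and

$$H(W)\le\log k\le\frac{n-2}{n-1}\log q-c\rho+O(1).$$

By Lemma 1, $\rho\to\infty$, so the additive constants can be absorbed. The same lemma gives the two explicit estimates. ∎

## B Proof of Theorem 3

We show that the possible weights are exactly the positive real algebraic numbers.

**Lemma 4.** *On fixed finite alphabets, only finitely many weights occur, and they are all algebraic.*

*Proof.* There are finitely many supports. Fix one, $S$, and let $\mathcal T$ be the set of weights of distributions with support exactly $S$. If $|S|=1$, then $\mathcal T=\{1\}$, so assume $|S|>1$.

The function $\Phi(p)=H(X)-\sum_iH(X_{i+1}|X_i)$ is smooth on the open simplex of distributions with support $S$. Its derivative in a direction $\delta$ with $\sum_x\delta(x)=0$ is

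$$\sum_{x\in S}\delta(x)\log\frac{\prod_ip(x_{i+1}|x_i)}{p(x)}.$$

If $p$ has weight $t$, this derivative vanishes, and $\Phi(p)=\log t$ by (3). By Sard's theorem, the critical values of a smooth real function have measure zero. Thus $\mathcal T$ has measure zero.

After clearing denominators, (1) is a system of polynomial equations in $(p,t)$ with integer coefficients. By the Tarski–Seidenberg theorem, $\mathcal T$ is described by finitely many sign conditions on polynomials in $\mathbb Q[t]$. It is therefore a finite union of intervals and algebraic points. Having measure zero, it consists of finitely many algebraic points. ∎

For a symmetric tensor $J=(J_{ijk})$, write $J(v,v)_i=\sum_{j,k}J_{ijk}v_jv_k$. We also view $J$ as a trilinear form. The product $v\cdot z=\sum_iv_iz_i$ is bilinear, including on complex vectors.

**Lemma 5.** *For every real algebraic $t>0$, there are a symmetric tensor $J$ with positive rational entries and a vector $v$ with positive real entries such that $J(v,v)=v$ and $v\cdot v=t$.*

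*Proof.* Let $s=\sqrt t$ and $F=\mathbb Q(s)\subset\mathbb R$. Let $\varphi_1,\dots,\varphi_r$ be the embeddings of $F$ into $\mathbb C$, with $\varphi_1$ the inclusion, and put $s_a=\varphi_a(s)\ne0$. We work in dimension $N=r+1$, with coordinates $0,\dots,r$.

Call a family of complex vectors $(z_a)$ *compatible* if $z_b=\overline{z_a}$ whenever $\varphi_b=\overline{\varphi_a}$. The map $z\mapsto(\varphi_a(z))_a$ identifies $F^N\otimes_{\mathbb Q}\mathbb R$ with the real vector space of compatible families in $\mathbb C^N$. In particular, $F^N$ is dense in that space.

*Step 1: interpolation.* Let $E\subseteq\mathbb R^N$ be a subspace. Let $(v_a)$ and $(y_a)$ be compatible families in its complexification, indexed by a set of embeddings closed under conjugation. Suppose the $v_a$ are linearly independent over $\mathbb C$. We claim that some real symmetric trilinear form $J$ on $E$ satisfies

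$$J(v_a,v_a,z)=y_a\cdot z\qquad\text{for all }a\text{ and all }z\in E.$$

Extend the $v_a$ to a basis of the complexification. As $a$ and the basis vector $b$ vary, the multisets $\{v_a,v_a,b\}$ are distinct. We may therefore prescribe a complex symmetric form freely on them, which gives a complex solution. By compatibility its conjugate is also a solution, and hence so is its real part.

*Step 2: a positive real tensor.* Let

$$E=\{z\in\mathbb R^N:z_0=0,\ z_1+\dots+z_r=0\},$$

which has dimension $r-1$. Distribute an orthonormal basis of $E$ among $\varphi_2,\dots,\varphi_r$ as follows.

- A real embedding $\varphi_a$ receives one vector $b$, and we set $v_a=s_ab$.
- A conjugate pair $\varphi_a,\varphi_{a'}$ receives two vectors $b,b'$, and we set $v_a=s_a(\sqrt2\,b+\mathrm ib')$ and $v_{a'}=\overline{v_a}$.

These vectors are compatible and linearly independent, and $v_a\cdot v_a=s_a^2$.

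Step 1 gives a form on $E$ with $y_a=v_a$. Extend it to $\mathbb R^N$ by orthogonal projection onto $E$, and call the result $J'$. Then $J'(v_a,v_a)=v_a$ for $a\ge2$, and every entry of $J'$ with an index 0 vanishes. Fix $M>\max|J'_{ijk}|$.

For small $\varepsilon>0$, put

$$x=\sqrt{t-r\varepsilon^2},\qquad y=r\varepsilon,\qquad v_1=(x,\varepsilon,\dots,\varepsilon).$$

This vector is positive, is orthogonal to $E$, and satisfies $v_1\cdot v_1=t$.

Let $P$ be a symmetric tensor whose entry is $P_h$ whenever exactly $h$ of its three indices are nonzero. Its contraction with any vector of $E$ vanishes. The equation $P(v_1,v_1)=v_1$ amounts to

$$P_0x^2+2P_1xy+P_2y^2=x,\qquad P_1x^2+2P_2xy+P_3y^2=\varepsilon.$$

Set $P_3=M$ and $P_2=\varepsilon$, and solve for $P_1$ and $P_0$. As $\varepsilon\to0$, we have $P_1/\varepsilon\to1/t$ and $P_0\to1/\sqrt t$. Fix $\varepsilon$ so small that both are positive.

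Then $J^*=J'+P$ has positive entries and satisfies $J^*(v_a,v_a)=v_a$ for every $a$. The vectors $v_1,\dots,v_r$ are linearly independent.

*Step 3: moving the vector into $F^N$.* Let $e=(1,0,\dots,0)$. For $z\cdot z\ne0$, define

$$\psi(z)=e-\frac{2(e\cdot z)}{z\cdot z}\,z,$$

so that $\psi(z)\cdot\psi(z)=1$.

The vectors $u_a=v_a/s_a$ satisfy $u_a\cdot u_a=1$ and $e\cdot u_a\ne1$. For $z_a=e-u_a$ we have $z_a\cdot z_a=2(e\cdot z_a)\ne0$, and hence $\psi(z_a)=u_a$.

The family $(z_a)$ is compatible. Choose $z\in F^N$ whose conjugates are close to it, and put $v=s\psi(z)\in F^N$. Then $v\cdot v=t$ exactly, and the vectors $\varphi_a(v)$ are as close to the $v_a$ as we wish. In particular, $v$ is positive.

*Step 4: making the tensor rational.* Consider the linear maps

$$L^*(J)=\big(J(v_a,v_a)\big)_a,\qquad L(J)=\big(J(\varphi_a(v),\varphi_a(v))\big)_a$$

from real symmetric tensors to compatible families. Put $\mathbf v=(\varphi_a(v))_a$. By Step 1, $L^*$ has a right inverse $G$. If the approximation in Step 3 is close enough, then $LG$ is invertible, and

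$$J^*+G(LG)^{-1}(\mathbf v-LJ^*)$$

is close enough to $J^*$ to have positive entries. This tensor solves $LJ=\mathbf v$.

For rational $J$, the equation $J(v,v)=v$ in $F^N$ is a linear system over $\mathbb Q$. Its extension to real scalars is $LJ=\mathbf v$. The rational solutions of a rational linear system are dense in its real solutions, so there is a rational solution with positive entries. ∎

**Lemma 6.** *For $n\ge3$, every real algebraic $t>0$ is the weight of a distribution of $n$ variables.*

*Proof.* Setting $X_3=X_4=\dots=X_n$ preserves the weight, so assume $n=3$. Take $J$ and $v$ from Lemma 5. Let $\ell$ be a large integer for which every $\ell J_{ijk}$ is an integer, and put $m=\ell^2$.

Let $3^b\le m<3^{b+1}$. The nonnegative integers below $3^b$ with ternary digits in $\{0,1\}$ form a subset of $\mathbb Z_m$ in which

$$a+a'=2a''\quad\Longrightarrow\quad a=a'=a''.\tag{9}$$

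Its size is $2^b\ge\frac12\ell^{2\log_32}$, and $2\log_32>1$. For large $\ell$, it therefore has a subset $A$ of size $\ell\sum J_{ijk}$. Label the elements of $A$ by ordered triples, using $(i,j,k)$ exactly $\ell J_{ijk}$ times.

For $u\in\mathbb Z_m$ and $a\in A$ with label $(i,j,k)$, give the point

$$x=\big((u,i),\,(u+a,j),\,(u+2a,k)\big)$$

probability $v_iv_jv_k/(\ell tm)$. The total mass is $v\cdot J(v,v)/t=1$. By symmetry and $J(v,v)=v$, a letter $(u,i)$ has probability $v_i^2/(tm)$ in each of the three coordinates.

By (9), doubling is injective on $A$, so any two coordinates of a support point determine $(u,a)$. Moreover, the three edges of any transversal cycle come from elements $a,a',a''$ with $a+a'=2a''$. These coincide, so the cycle belongs to the support. Both sides of (1) therefore vanish off the support. On the support,

$$\frac{p(x_2|x_1)\,p(x_3|x_2)\,p(x_1|x_3)}{p(x)}=\frac{p(x)^2}{p(x_1)p(x_2)p(x_3)}=\frac{(tm)^3}{(\ell tm)^2}=t.\qquad∎$$

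**Theorem 3 (restated).** *For $n\ge3$, the laws of common variables of self-referential distributions are exactly the finite probability vectors with algebraic entries. On alphabets of any fixed size, only finitely many occur, up to relabeling.*

*Proof.* By (2), each nonzero probability of a common variable is a weight, and so is algebraic by Lemma 4. On alphabets of size at most $q$, the variable takes at most $q$ values. Each of their probabilities belongs to the finite set given by Lemma 4, so there are finitely many laws.

Conversely, let $t_1,\dots,t_k$ be positive algebraic numbers with sum 1. Lemma 6 gives distributions with these weights. Gluing them produces a self-referential distribution in which the index of the piece is a common variable with law $(t_1,\dots,t_k)$. ∎
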